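\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the bounded correlation theorem\\ for structured coupon collectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be the number of independent copies of a random set $X$ needed to cover an $n$-set, and suppose that $\Pr(x,y\in X)\le C\,\Pr(x\in X)\Pr(y\in X)$ for $x\neq y$. Let $T^-$ and $T^+$ be times at which the expected number of uncovered elements, in continuous time, tends to infinity and to zero respectively. Falgas-Ravry, Larsson and Markstr\"om proved that $T^-\le T\le T^+$ with high probability provided $C\bar q=o(1/\log n)$, where $\bar q$ is the mean intensity of an element uncovered at time $T^-$.

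We deduce their theorem from a non-asymptotic inequality, proved in a few lines from Jensen's inequality. We also give short proofs of their companion concentration results. Two of these need a stronger hypothesis than the one originally stated, and one limit formula has to be replaced by tail bounds.
\end{abstract}

\section{Introduction}

This paper concerns the time taken to cover a finite set by independent copies of a random subset with no assumed symmetry. Falgas-Ravry, Larsson and Markstr\"om~\cite{FLM} gave a family of criteria under which the first moment locates this time. We regard their Theorem~3.2, on coupons with bounded correlations, as the main one, since it is the criterion that bounds the covering time without assuming that all elements are equally likely to be drawn. Our aim is to give it a simpler proof under the same hypotheses.

The idea is to condition on one element $x$ being uncovered. If $x$ has intensity $q_x$ and correlations are bounded by $C$, then every other element keeps at least a fraction $1-Cq_x$ of its intensity. By concavity, if the expected number of uncovered elements was $m$, it is now at most $1+m(n/m)^{Cq_x}$. Averaging over $x$ gives, in continuous time,
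\[
\Pr(\text{some element is uncovered})\ \ge\ \frac{m}{m+1}\Big(\frac mn\Big)^{C\bar q}.
\]
The right-hand side tends to $1$ when $m\to\infty$ and $C\bar q\log n\to0$, and these are the hypotheses of the theorem.

Section~\ref{sec:prelim} relates discrete and continuous time. The results are stated in Section~\ref{sec:results}, and the main theorem is proved in Section~\ref{sec:main}. A reader interested only in that theorem can stop there. Sections~\ref{sec:transition}--\ref{sec:exch} treat the other concentration results of~\cite{FLM}. Section~\ref{sec:examples} shows that the inequality above is sharp up to the factor $m/(m+1)$, and explains why three of the companion statements need amending.

\subsection{Definitions}

Throughout, $V$ is a set of size $n\ge2$, and the \emph{coupons} $X_1,X_2,\dots$ are independent copies of a random subset $X$ of $V$. The \emph{covering time} is $T=\min\{j: X_1\cup\dots\cup X_j=V\}$. Put
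\[
q_x=\Pr(x\in X),\qquad q_{xy}=\Pr(x,y\in X),\qquad q_\star=\min_x q_x,\qquad \mu=\E|X|.
\]
We call $q_x$ the \emph{intensity} of $x$. We assume $q_\star>0$, since otherwise $V$ is never covered.

The variable $X$ is \emph{balanced} if all intensities are equal, and \emph{exchangeable} if $\Pr(X=S)$ depends only on $|S|$. For balanced $X$ we write
\[
c=\mu/n=q_x,\qquad \lambda=-\log(1-c).
\]
Parameters may depend on $n$ unless they are called fixed, and \emph{whp} means with probability tending to $1$ as $n\to\infty$. The statement that $T=(1+o(1))f$ whp means that $T/f\to1$ in probability.

\subsection{Previous work on coupon collecting}

For uniformly random singletons, Erd\H{o}s and R\'enyi~\cite{ER} showed that $\Pr(T\le n\log n+sn)\to e^{-e^{-s}}$ for each fixed $s$. Schilling and Henze~\cite{SH} proved the analogous law for uniformly random $k$-sets with $k$ fixed. Berend and Sher~\cite{BS} estimated $\E T$ for several ranges of $k$.

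For arbitrary $X$, Aldous~\cite{Ald91} bounded the variance of $T$ in terms of the last set to be covered; see also~\cite{Ald22}. His bound does not locate $T$. The only earlier proof of the bounded correlation theorem that we know of is the original one~\cite{FLM}. It first differentiates the logarithm of the first moment twice, to obtain $T^-\bar q\le\log n$. It then discards the elements with $q_x>2\bar q$, shows that the others carry half of the first moment, and checks a variance criterion for the restricted collector. The results of~\cite{FLM} on exchangeable coupons have a separate proof, through a coupling with singletons, the Erd\H{o}s--R\'enyi theorem and Chernoff bounds.

Our proof of the main theorem needs no truncation, no bound on $T^-\bar q$ and no variance estimate, and its key lemma also handles exchangeable coupons. The ingredients are known. Inequality~\eqref{eq:decaen} below is de Caen's refinement~\cite{dC} of the second moment bound, also called the conditional expectation inequality~\cite{Ross}. The identity behind it is Aldous's harmonic mean formula~\cite{Ald89}. We take the continuous-time setting from~\cite{FLM}, and we return to discrete time by a standard monotonicity argument (compare~\cite[Chapter~5]{MU}). Our contribution is to combine~\eqref{eq:decaen} with the estimate~\eqref{eq:concave}, a relative of the log-convexity used in~\cite{FLM}, applied to each $x$ separately.

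All references to statements in~\cite{FLM} are to the 2016 arXiv version. We have not checked whether the journal version already contains the amendments made here.

\section{Preliminaries: continuous time and elementary bounds}\label{sec:prelim}

Let $N(t)$ be a Poisson process of rate $1$, independent of the coupons. Call $x$ \emph{uncovered at time $t$} if it lies in none of the first $N(t)$ coupons, and let $Z_t$ count such elements. Coupons meeting a given set $S$ arrive at rate $\Pr(X\cap S\ne\emptyset)$. So $x$ is uncovered with probability $e^{-q_xt}$, and $x,y$ are both uncovered with probability $e^{-(q_x+q_y-q_{xy})t}$. Thus $\E Z_t=\sum_x e^{-q_xt}$. We put
\[
\bar q(t)=\frac{\sum_x q_xe^{-q_xt}}{\sum_x e^{-q_xt}} .
\]
This is the mean intensity of a uniformly random element, conditioned on being uncovered at time $t$. The parameter $\bar q$ of~\cite{FLM} is $\bar q(T^-)$; see Section~3.3 there.

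\begin{lemma}\label{lem:time}
There is an absolute constant $K$ such that, for every real $t\ge0$,
\[
\Pr(T>t)\le e\,\E Z_t\qquad\text{and}\qquad \Pr(T\le t)\le K\,\Pr(Z_t=0).
\]
\end{lemma}

\begin{proof}
Let $j=\lfloor t\rfloor$. The union bound gives $\Pr(T>t)\le\sum_x(1-q_x)^j\le e\,\E Z_t$. By independence, $\Pr(Z_t=0)\ge\Pr(T\le j)\Pr(N(j)\ge j)$. The last factor is positive for every $j$, and it tends to $1/2$ by the central limit theorem.
\end{proof}

\section{General concentration results}

\subsection{Results}\label{sec:results}

Statements 3.1--3.7 carry the same numbers as their counterparts in~\cite{FLM}. The first concerns only the first moment, and it is not needed for the main theorem. For $\alpha>0$ write $\|\mathbf q\|_{-\alpha}=(\frac1n\sum_xq_x^{-\alpha})^{-1/\alpha}$.

\begin{theorem}\label{thm:transition}
Each of the following conditions yields times $T^-$ and $T^+$ with $T^-/T^+\to1$, $\E Z_{T^-}\to\infty$ and $\E Z_{T^+}\to0$.
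\begin{enumerate}[(i)]
\item $\E Z_t\to\infty$ for some $t$ with $q_\star t\to\infty$.
\item $(\alpha+2)\|\mathbf q\|_{-\alpha}\le q_\star\log n$ for some $\alpha=o(\log n)$ with $\alpha\to\infty$.
\item There are numbers $a_r$, independent of $n$, such that $(\log a_r)/r\to\infty$ as $r\to\infty$ and, for each large fixed $r$ and all large $n$, at least $a_r$ elements have $q_x<rq_\star$.
\end{enumerate}
\end{theorem}

We have added the requirement $\alpha\to\infty$ to (ii). Example~\ref{ex:rare} shows that it cannot be dropped.

Next comes the main theorem. Its second assertion is Theorem~3.2 of~\cite{FLM}, unchanged.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that $q_{xy}\le Cq_xq_y$ whenever $x\ne y$. Then for every $t\ge0$, with $m=\E Z_t$,
\begin{equation}\label{eq:main}
\Pr(Z_t>0)\ \ge\ \frac{m}{m+1}\Big(\frac mn\Big)^{C\bar q(t)} .
\end{equation}
If moreover $\E Z_{T^-}\to\infty$, $\E Z_{T^+}\to0$ and $C\bar q(T^-)=o(1/\log n)$, then $T^-\le T\le T^+$ whp.
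\end{theorem}

The next three statements concern balanced coupons.

\begin{theorem}\label{thm:balanced}
Let $X$ be balanced and let $t\ge0$. Then $T>t$ whp in each of the following cases.
\begin{enumerate}[(i)]
\item $\sum_{x\ne y}(e^{q_{xy}t}-1)=o(n^2)$ and $ne^{-ct}\to\infty$.
\item For some $\beta\to\infty$ with $\beta<n$ and some $q=o(c/\log\beta)$, at most $n^2/\beta$ pairs have $q_{xy}>q$, and $ct\le\log\beta-\omega(1)$.
\item $|X|\le M$ almost surely, and $ct\le\log(n/M)-\omega(1)$.
\item $|X|\le M$ almost surely, all $q_{xy}$ with $x\ne y$ are equal, $ct=o(n/M)$ and $ct\le\log n-\omega(1)$.
\end{enumerate}
Moreover $T=(1+o(1))(\log n)/c$ whp if $X$ is as in (ii) with $\beta=n^{1-o(1)}$, as in (iii) with $M=n^{o(1)}$, or as in (iv) with $M=o(n/\log n)$.
\end{theorem}

\begin{theorem}\label{thm:negative}
Let $X$ be balanced, with $c\le1-\delta$ for a fixed $\delta>0$. Let $b\le n^{o(1)}$ and $\eta=o(c/\log n)$. Suppose that for each $x$, all but at most $b$ elements $y\in V$ satisfy
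\[
\Pr(x,y\notin X)\le(1-c)^2(1+\eta).
\]
Then $T=(1+o(1))(\log n)/\lambda$ whp.
\end{theorem}

The hypothesis in~\cite{FLM} is $\eta=o(1/\log n)$. This is the same as ours when $c$ is bounded away from $0$, but it is insufficient when $c\to0$ (Example~\ref{ex:blocks}). The case $\eta=0$, $b=1$ is unaffected and gives the following.

\begin{cor}
If $X$ is balanced, $c\le1-\delta$ for a fixed $\delta>0$, and $q_{xy}\le c^2$ for $x\ne y$, then $T=(1+o(1))(\log n)/\lambda$ whp.\qed
\end{cor}

The last two statements concern exchangeable coupons.

\begin{theorem}\label{thm:exch}
Let $X$ be exchangeable. Then $T=(1+o(1))(\log n)/\lambda$ whp if either
\begin{enumerate}[(a)]
\item $|X|\le M$ almost surely for some $M=o(n)$, or
\item $\mu\le(1-\delta)n$ for a fixed $\delta>0$, and $\Var|X|=o(\mu n/\log n)$.
\end{enumerate}
\end{theorem}

This contains all four cases of the corresponding theorem in~\cite{FLM}. Each of the first three implies (a). The fourth is (b) with the stronger requirement $\Var|X|=o(\mu/(n\log n))$.

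\begin{theorem}\label{thm:uniform}
Let $X$ be a uniformly random $k$-subset of $V$, where $1\le k<n$. If $k=o(n)$, then $T=(1+o(1))(n\log n)/k$ whp. For every $k$ and every integer $j\ge0$, with $s=\lambda j-\log n$,
\[
\frac1{1+e^{s}}\le\Pr(T>j)\le e^{-s}.
\]
\end{theorem}

These tail bounds are standard and are used, for instance, in~\cite{BS}. They replace a limit formula in~\cite{FLM} that does not hold as stated (Example~\ref{ex:gumbel}).

\subsection{Proofs: the main theorem}\label{sec:main}

\begin{lemma}\label{lem:key}
Let $(A_x)_{x\in V}$ be events with probabilities $p_x>0$, let $Z$ count those that occur, and put $m=\sum_xp_x$. Let $b\ge0$ and $\varepsilon_x\ge0$. Suppose that for each $x$, all but at most $b$ elements $y\in V$ satisfy $\Pr(A_y\mid A_x)\le p_y^{1-\varepsilon_x}$. Then
\[
\Pr(Z>0)\ge\frac m{m+b}\Big(\frac mn\Big)^{\bar\varepsilon},
\qquad\text{where }\ \bar\varepsilon=\sum_x\frac{p_x}{m}\,\varepsilon_x .
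\]
\end{lemma}

\begin{proof}
When $Z>0$ we have $\sum_x\mathbf 1_{A_x}/Z=1$. So Jensen's inequality gives
\begin{equation}\label{eq:decaen}
\Pr(Z>0)=\sum_xp_x\,\E[1/Z\mid A_x]\ge\sum_x\frac{p_x}{\E[Z\mid A_x]} .
\end{equation}
If $\varepsilon_x\le1$, then $p\mapsto p^{1-\varepsilon_x}$ is concave. Since $m\le n$, we get
\begin{equation}\label{eq:concave}
\E[Z\mid A_x]\le b+\sum_yp_y^{1-\varepsilon_x}\le b+n\Big(\frac mn\Big)^{1-\varepsilon_x}\le(m+b)\Big(\frac nm\Big)^{\varepsilon_x}.
\end{equation}
The final bound also holds when $\varepsilon_x>1$, because it is then at least $n$. Substitute it into~\eqref{eq:decaen} and use the convexity of $\varepsilon\mapsto(m/n)^\varepsilon$:
\[
\Pr(Z>0)\ge\frac m{m+b}\sum_x\frac{p_x}m\Big(\frac mn\Big)^{\varepsilon_x}\ge\frac m{m+b}\Big(\frac mn\Big)^{\bar\varepsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_x$ be the event that $x$ is uncovered at time $t$, so that $p_x=e^{-q_xt}$. For $y\ne x$,
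\[
\Pr(A_y\mid A_x)=e^{-(q_y-q_{xy})t}\le p_y^{1-Cq_x}.
\]
Lemma~\ref{lem:key} with $b=1$ and $\varepsilon_x=Cq_x$ gives~\eqref{eq:main}. At $t=T^-$ we have $m\to\infty$ and $n^{-C\bar q(t)}\to1$, so $\Pr(Z_{T^-}=0)\to0$. Since also $\E Z_{T^+}\to0$, Lemma~\ref{lem:time} gives $T^-<T\le T^+$ whp.
\end{proof}

\subsection{Proofs: sharp transition of the first moment}\label{sec:transition}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Let $g(s)=\E Z_{s/q_\star}$ and define $L>0$ by $g(L)=1$. Comparing the sums term by term gives $g(s+u)\le e^{-u}g(s)$ for $u\ge0$. So if $L\to\infty$, the times $T^\pm=(L\pm\sqrt L)/q_\star$ have the required properties. It therefore suffices to show that $g(s)>1$ for each fixed $s>0$ and all large $n$.

\textbf{Condition (i).} For large $n$ we have $g(s)\ge\E Z_t>1$.

\textbf{Condition (ii).} Put $\gamma=\alpha/\log n$, so $\gamma\to0$. The hypothesis gives $\sum_x(q_\star/q_x)^\alpha\ge n\gamma^\alpha$. Once $\alpha\ge1$, the terms with $q_\star/q_x<\gamma/2$ contribute at most $n\gamma^\alpha/2$. No term exceeds $1$, so at least $n\gamma^\alpha/2=\frac12n^{1+\gamma\log\gamma}$ elements have $q_x/q_\star\le2/\gamma$. Hence
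\[
g(s)\ge\tfrac12\, n^{1+\gamma\log\gamma-2s/\alpha}=n^{1-o(1)}.
\]

\textbf{Condition (iii).} Fix a large $r$ with $a_r>e^{rs}$. Then $g(s)\ge a_re^{-rs}>1$ for large $n$.
\end{proof}

\subsection{Proofs: balanced coupons}

The first proof below is the usual second moment argument, and its case analysis follows~\cite{FLM}.

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Let $S=\sum_{x\ne y}(e^{q_{xy}t}-1)$, and note that $q_{xx}=c$. By~\eqref{eq:decaen} and the inequality between arithmetic and harmonic means,
\[
\Pr(Z_t>0)\ge\sum_x\frac1{\sum_ye^{q_{xy}t}}\ge\frac{n^2}{n^2+ne^{ct}+S}.
\]
In all four cases $e^{ct}=o(n)$. By Lemma~\ref{lem:time} we therefore only need $S=o(n^2)$, which is assumed in (i).

\textbf{Condition (ii).} Here $qt\to0$, so $S\le n^2(e^{qt}-1)+n^2e^{ct}/\beta=o(n^2)$.

\textbf{Condition (iii).} We have $\sum_yq_{xy}=\E[|X|\mathbf 1_{x\in X}]\le Mc$. As $0\le q_{xy}\le c$, convexity gives $e^{q_{xy}t}-1\le(q_{xy}/c)e^{ct}$. So $S\le nMe^{ct}=o(n^2)$.

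\textbf{Condition (iv).} The same bound on $\sum_yq_{xy}$ gives $q_{xy}t\le Mct/(n-1)\to0$ for $x\ne y$.

For the last assertion, take the $\omega(1)$ terms to be $\log\log n$. The matching upper bound $cT\le\log n+\log\log n$ holds whp by Lemma~\ref{lem:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
We may assume $\eta\ge0$. Fix $a>0$ and put $j=\lfloor a(\log n)/\lambda\rfloor$. Let $A_x$ be the event that the first $j$ coupons miss $x$. Its probability is $p=e^{-\lambda j}$, and $np=n^{1-a+o(1)}$ because $\lambda\le\log(1/\delta)$. If $a>1$, then $\Pr(T>j)\le np\to0$.

Now let $a<1$. For each $x$ and all but at most $b$ elements $y$,
\[
\Pr(A_y\mid A_x)\le p(1+\eta)^j\le p^{1-\eta/\lambda}.
\]
Since $\lambda\ge c$ and $np\ge1$, Lemma~\ref{lem:key} gives $\Pr(T>j)\ge\frac{np}{np+b}\,n^{-\eta/c}\to1$.
\end{proof}

\subsection{Proofs: exchangeable coupons}\label{sec:exch}

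Given its size $k$, an exchangeable coupon is a uniformly random $k$-set. It then misses two given elements with probability
\begin{equation}\label{eq:pair}
\frac{(n-k)(n-k-1)}{n(n-1)}\le\Big(1-\frac kn\Big)^2 .
\end{equation}
Put $u_i=|X_i|/n$ and $p=\prod_{i\le j}(1-u_i)$. Conditionally on $u_1,\dots,u_j$, the first $j$ coupons miss each element with probability $p$, and each pair with probability at most $p^2$. Lemma~\ref{lem:key} with $b=1$ and $\varepsilon_x=0$, together with the union bound, gives
\begin{equation}\label{eq:sizes}
\frac{np}{np+1}\le\Pr(T>j\mid u_1,\dots,u_j)\le np .
\end{equation}
(The case $p=0$ is trivial.)

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
\textbf{Condition (a).} Here $c\to0$, so $\lambda=(1+o(1))c$. Fix $a>0$ and let $j=\lfloor a(\log n)/c\rfloor$. The sum $\sum_{i\le j}u_i$ has mean $jc$ and variance at most $jc$. By Chebyshev's inequality it equals $(a+o(1))\log n$ whp. Every $u_i$ is at most $M/n=o(1)$, so $p=n^{-a+o(1)}$ whp. By~\eqref{eq:sizes}, $\Pr(T>j)$ tends to $1$ if $a<1$ and to $0$ if $a>1$.

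\textbf{Condition (b).} For $x\ne y$, averaging~\eqref{eq:pair} gives $\Pr(x,y\notin X)\le(1-c)^2+\Var u_1$. So Theorem~\ref{thm:negative} applies with $b=1$ and $\eta=\delta^{-2}\Var u_1=o(c/\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The first assertion is Theorem~\ref{thm:exch}(a) with $M=k$. The second is~\eqref{eq:sizes}, where now $np=e^{-s}$.
\end{proof}

\section{Some examples}\label{sec:examples}

Our first example is the lottery collector of~\cite[Example~2.3]{FLM}. It shows that the main theorem is sharp in two senses.

\begin{example}[Lottery]
Let $X=V$ with probability $\rho$, and otherwise let $X$ be a uniformly random singleton. Then $\bar q(t)=c=\rho+(1-\rho)/n$, and we may take $C=\rho/c^2$. Inequality~\eqref{eq:main} reads
\[
\Pr(Z_t>0)\ge\frac m{m+1}\,e^{-\rho t}.
\]
On the other hand $\Pr(Z_t>0)\le e^{-\rho t}$, the probability that the coupon $V$ has not yet arrived. So~\eqref{eq:main} is sharp up to the factor $m/(m+1)$.

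Now fix $a>0$ and take $\rho=a/(n\log n)$, $T^-=\frac12n\log n$ and $T^+=2n\log n$. Then $\E Z_{T^-}\to\infty$, $\E Z_{T^+}\to0$ and $C\bar q\log n\to a$, but $\Pr(T<T^-)\ge1-e^{-a/2}-o(1)$. Thus $o(1/\log n)$ cannot be weakened to $O(1/\log n)$ in Theorem~\ref{thm:main}.
\end{example}

The other examples account for our three amendments to the companion statements.

\begin{example}[One rare element]\label{ex:rare}
Fix $\alpha>0$ and let $n$ be large. Let $X$ be a random singleton, where one element has intensity $q_\star$ and all the others have intensity $q_\star(\log n)/(\alpha+2)$. Then $(\alpha+2)\|\mathbf q\|_{-\alpha}\le q_\star\log n$, and
\[
\E Z_{s/q_\star}=e^{-s}+(n-1)n^{-s/(\alpha+2)} .
\]
This is at most $2$ for $s\ge\alpha+2$, yet it tends to $0$ only if $s\to\infty$. So Theorem~\ref{thm:transition}(ii) fails for fixed $\alpha$.
\end{example}

\begin{example}[Blocks]\label{ex:blocks}
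As in~\cite[Example~4.1]{FLM}, split a set of size $n=k^2$ into $k$ blocks of size $k$, and let $X$ be a uniformly random block. Then $c=1/k$. All pairs satisfy $\Pr(x,y\notin X)\le1-c=(1-c)^2(1+\eta)$, where $\eta=1/(k-1)=o(1/\log n)$. However, this is the classical collector on $k$ blocks, so $T=(1+o(1))k\log k$ whp. That is asymptotically half of $(\log n)/\lambda$. So $\eta=o(1/\log n)$ is not enough in Theorem~\ref{thm:negative}.
\end{example}

\begin{example}[Singletons]\label{ex:gumbel}
Theorem~3.7 of~\cite{FLM} gives $e^{-s}$ as the limit of $\Pr(|T-\frac{n\log n}k|>\frac{sn}k)$. For $k=1$ and fixed $s>0$, the Erd\H{o}s--R\'enyi theorem shows that the limit is instead $1-e^{-e^{-s}}+e^{-e^{s}}$.
\end{example}

\section{Concluding remarks}

Lemma~\ref{lem:key} holds for arbitrary events. It could therefore be used for other covering processes, whenever conditioning on one uncovered element slows the coverage of the others only slightly. It does not determine the covering time when coverage occurs well before the first moment threshold. That regime includes random $k$-SAT for small $k$, and the problems posed about it in~\cite{FLM} are not addressed here.

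\end{document}
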